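# The Price of Sparsity in Mixtures of Graphons: A Cubic Degree Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mixture of graphons model of Maskey, Kutyniok and Levie, larger graphs are also sparser. We ask when a large sparse graph is as useful for classification as a small dense one. We show that a sparse graph of degree $d\gg n^3\log^2 n$ can replace a dense graph on $n$ nodes. More precisely, every predictor on $n$-node graphs, for example a message passing network, admits a preprocessing of sparse graphs that reproduces its risk on all mixtures at once. No assumption on the graphons, signals or noise is needed, and the logarithm disappears for graphons bounded away from one. The usual route through the cut distance requires a degree exponential in $n$. Our guarantee survives the adversarial deletion of a small number of edges, and in that setting $n^3$ is the exact threshold: for $d\ll n^3$, two classes can be almost perfectly separated by the small graph and indistinguishable in the large one. Without deletions, we show that the same failure occurs for $d\ll n^{5/2}$, however large the graph is.

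## 1 Introduction

Message passing neural networks (MPNNs) can be evaluated on graphs of any size, and much of their theory describes what happens as the size grows. Maskey, Kutyniok and Levie (2024) study graph classification when each class is given by a noisy template graphon $W$. A graph with $N$ nodes has edge probabilities $N^{-\alpha}W(X_i,X_j)$. They state generalization bounds that improve with $N$ when $\alpha<1/(2D+2)$, where $D$ is the dimension of the latent space.

Such bounds concern the gap between training and test loss. They do not say whether a larger graph still contains what was useful in a smaller one. For $\alpha=0$ it does, because the small sample is an induced subgraph of the large one. For $\alpha>0$ this argument is lost. A typical $n$-node subgraph of a very large sample is empty, and for $\alpha>2/3$ the whole sample typically contains no clique on four nodes.

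### 1.1 Comparing Samples of Different Size and Density

Let $\rho$ be the factor that scales the edge probabilities, and call $d=N\rho$ the *degree* of the model. Our question is the following.

> How large must $d$ be so that every classification problem that can be solved from a dense $n$-node sample can be solved equally well from the sparse sample?

The standard tool is the cut distance. A rescaled sparse adjacency matrix is within $O(d^{-1/2})$ of its mean in cut norm (Klopp and Verzelen, 2019, Proposition 2). The counting lemma converts cut distance into total variation between $n$-node samples at the cost of a factor $2^{O(n^2)}$ (Lovász, 2012, Chapter 10).

An exponential loss in this conversion is unavoidable. Take $r=\lfloor n/4\rfloor$ and the graphon $\langle x,y\rangle \bmod 2$ on $\mathbb F_2^r$. It is within $2^{-r/2}$ of the constant $1/2$ in cut distance. Yet its $n$-node sample takes at most $2^{rn}$ of the $2^{\binom n2}$ possible values.

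### 1.2 Main Contribution

We show that the answer is polynomial in $n$. We know of no earlier subexponential bound.

Theorem 2.1 transfers any predictor from dense $n$-node graphs to sparse graphs, with a change in risk of order $\sqrt{n^3/d}$ up to a logarithm. It covers every $\alpha\in(0,1)$. The bound involves no latent dimension, noise level, Lipschitz constant or minimal degree, and the transfer does not depend on the data distribution. The main step is that, given a suitable part of the sparse graph, all pairs inside a random set of $n$ nodes are nearly independent.

Theorem 2.2 gives two obstructions. The first shows that the exponent $3$ is optimal as soon as slightly more than $d^2$ edges may be deleted. This number does not grow with $N$. The second needs no deletions and gives the exponent $5/2$. For two classes and no deletions, we do not determine where the threshold lies between $n^{5/2}$ and $n^3$.

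### 1.3 Related Work

**Convergence and transferability.** Many works compare one network on graphs of different sizes drawn from a common limit (Keriven et al., 2020; Ruiz et al., 2020; Maskey et al., 2022; Levin et al., 2025). Amran et al. (2026) develop a continuity theory for MPNNs that includes sparse graphs. These results leave the network unchanged and rely on its continuity. We allow a preprocessing step and treat arbitrary predictors. This makes our question one of comparing experiments in the sense of Le Cam (1964).

**Property testing.** Replacing chosen queries by random observations is the subject of sample-based testing (Fischer et al., 2015; Goldreich and Ron, 2016). Proposition 4.1 gives such a replacement for every statistic of a random induced subgraph, using about $n^3$ random pairs per node. Carenini and Seth (2026) obtain a polynomial loss for a different conversion, from testing to distance estimation, in which the algorithm still chooses its queries.

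**Sources of the techniques.** Lemma 3.2 adapts the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). That lemma decouples independently chosen coordinates, whereas the pairs of a clique share their endpoints. To bridge this difference we label nodes by their adjacency to a few sampled nodes, an idea that goes back to Goldreich et al. (1998). Our lower bounds put random bipartitions on the lines of a geometry, as in Conlon (2017). They also use the fact that a forest reveals no parity, as in Kapralov et al. (2015). Triangles produce a cubic threshold in the detection of latent geometry as well (Bubeck et al., 2016).

## 2 Sparse and Dense Samples from Mixtures of Graphons

Graphs are simple and undirected. We identify a graph on $[N]$ with its edge set, and also with a vector in $\{0,1\}^{\mathcal P}$, where $\mathcal P$ is the set of pairs of nodes. For an injection $\sigma:[n]\to[N]$, the induced graph on $[n]$ is $B[\sigma]$. The *$\rho$-thinning* of a graph keeps each edge independently with probability $\rho$.

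Logarithms are natural, and $\lesssim$ hides universal constants. We write $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, relative entropy and total variation. The Hellinger distance $h$ is defined by $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. It satisfies $h^2\le \mathrm{KL}$.

### 2.1 Random Graph Models

**Definition 2.1.** A *mixture of graphons* consists of a random label $Y\in[\Gamma]$, a probability space $(\chi^y,\mu^y)$ for each label $y$, and a random pair $(W,f)$ whose law depends on $Y$. Here $W:\chi^Y\times\chi^Y\to[0,1]$ is symmetric, $f:\chi^Y\to\mathbb R^F$, and both are jointly measurable. To draw an *$(N,\rho)$-sample*, take independent points $X_1,\dots,X_N\sim\mu^Y$. Give node $i$ the feature $\mathbf f_i=f(X_i)$, and join each pair $ij$ independently with probability $\rho W(X_i,X_j)$.

In Maskey et al. (2024), $(W,f)$ is a template plus bounded noise, and $\rho=N^{-\alpha}$. Their templates are *admissible*: $W$ is Lipschitz on a compact space of diameter at most one with polynomial covering numbers, its degrees are bounded below, and $W(x,x)=1$. Our upper bound does not need these conditions. The templates in Theorem 2.2 satisfy them.

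**Definition 2.2.** Let $b\ge0$ be an integer. A *$b$-damaged* version of a sampled graph $A$ is any random subgraph $A'\subseteq A$ with $|A\setminus A'|\le b$. The deletions may depend on the graph, the label and all latent variables.

We compare damaged $(N,\rho)$-samples with undamaged $(n,p)$-samples. Throughout,
$$n\ge2,\qquad N\ge 2n,\qquad \rho\le\tfrac12,\qquad d=N\rho\ge2,\qquad 0<p\le1 .$$
The case $p=1$ is the dense model. A constant $p<1$ describes dense samples from graphons bounded by $p$.

### 2.2 Graph Classification Setting

A *predictor* $\Theta$ is a measurable map on graph-signals. Given a measurable loss $\mathcal L$ with values in $[0,1]$, its risk is $\mathbb E\,\mathcal L(\Theta(G,\mathbf f),Y)$. We denote this risk by $R_{\rm small}(\Theta)$ on $(n,p)$-samples and by $R_{\rm large}(\Theta)$ on $b$-damaged $(N,\rho)$-samples. Every MPNN is a predictor. In particular, a one-layer MPNN with mean aggregation has the form
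$$\Theta(G,\mathbf f)=\Upsilon\Big(\frac1n\sum_{i=1}^n\Psi\big(\mathbf f_i,\ \operatorname{mean}_{j\in\mathcal N(i)}\Phi(\mathbf f_i,\mathbf f_j)\big)\Big),$$
where $\Phi,\Psi,\Upsilon$ are Lipschitz and an empty mean is zero.

**Definition 2.3.** A *densifier* $\mathcal D$ is a randomized map from $N$-node to $n$-node graph-signals of the following kind. It draws a uniform injection $\sigma:[n]\to[N]$ independently of its input and keeps the features of the chosen nodes. It then places edges on them by a measurable rule that may use $\sigma$ and the whole input.

Let $R^*_{\rm small}$ and $R^*_{\rm large}$ be the smallest misclassification probabilities over all classifiers. The *price of sparsity* is
$$\Delta_b=\sup\big(R^*_{\rm large}-R^*_{\rm small}\big)\in[0,\tfrac12],$$
where the supremum is over all two-class mixtures and all ways of deleting at most $b$ edges.

### 2.3 The Main Comparison Results

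Put $K=b+b\log(1+Nd/b)$, with $K=0$ for $b=0$, and define
$$
\kappa=\frac{K+\log(2\Gamma)}{Nd},\qquad
\delta^2=\begin{cases}\dfrac1{1-p}\Big(\dfrac{n^3p^2}{d}+n^2p\,\kappa\Big),&p<1,\\[3mm] \dfrac{n^3\log^2 d}{d}+n^2\sqrt\kappa,&p=1.\end{cases}
$$
For fixed $b$, $d$ and $\Gamma$, the terms containing $\kappa$ vanish as $N\to\infty$.

**Theorem 2.1.** For every predictor $\Theta$ on $n$-node graph-signals and every loss $\mathcal L$, there is a densifier $\mathcal D$ such that
$$\big|R_{\rm large}(\Theta\circ\mathcal D)-R_{\rm small}(\Theta)\big|\lesssim\delta$$
simultaneously for all mixtures with $\Gamma$ classes and all ways of deleting at most $b$ edges. In particular, $\Delta_b\lesssim\delta$ with $\Gamma=2$.

**Theorem 2.2.** Let $n\ge6$ and $p\ge1/2$, and let $q\ge\max(2d,n^2)$ be prime. There are two balanced, noise-free mixtures of two admissible graphons with the following properties, where $c,C>0$ are universal.

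1. For the first mixture and a suitable deletion rule,
$$R^*_{\rm small}\le\frac1{2(1+cn^3/q)},\qquad R^*_{\rm large}\ge\frac12-\frac{d^3}{2q(b+1)} .$$
2. For the second mixture, with no deletions,
$$R^*_{\rm small}\le \frac{Cq^2}{n^5},\qquad R^*_{\rm large}\ge\frac12-\frac{16\rho d^5}{q^2}.$$

In both cases a one-layer MPNN attains the bound on $R^*_{\rm small}$ up to an additive $n^2/q^2$.

**Corollary 2.1.** Fix $p\in[1/2,1]$, and let $n\to\infty$ with $N,\rho,b$ depending on $n$.

1. If $p<1$, $b\le N$ and $d/n^3\to\infty$, then $\Delta_b\to0$. The same holds if $p=1$, $b\le N/d$ and $d/(n^3\log^2n)\to\infty$.
2. Suppose that $b/d^2\to\infty$. If $d=O(n^3)$, then $\liminf\Delta_b>0$. If $d=o(n^3)$, then $\Delta_b\to1/2$.
3. If $d=o(n^{5/2})$ and $\rho d^5=o(n^5)$, then $\Delta_0\to1/2$.

*Proof.* The quantity $K$ increases with $b$. In the two cases of Item 1 this gives $\kappa\lesssim\log(d)/d$ and $\kappa\lesssim\log(d)/d^2$ respectively, so $\delta\to0$. For Item 2, use Bertrand's postulate to choose $q$ between $\max(2d,n^2)$ and twice this number. For Item 3, choose $q=o(n^{5/2})$ with $\max(d,n^2,\sqrt{\rho d^5})=o(q)$. ∎

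**Discussion.** Let $\rho=N^{-\alpha}$ with $0<\alpha<1$.

- For $\alpha>1/2$, $b=N$ and constant $p\in[1/2,1)$, the price vanishes *if and only if* $N/n^{3/(1-\alpha)}\to\infty$.
- Without deletions, the price tends to its maximum whenever $N=o(n^{5/\max(2-2\alpha,\,5-6\alpha)})$. This exponent exceeds $1/(1-\alpha)$, so matching the degree of the small graph is not enough for any $\alpha>0$.
- Theorem 2.1 also compares two sizes within one sparse model. For $p=n^{-\alpha}$, it gives $\Delta_0\to0$ once $N\gg n^{(3-2\alpha)/(1-\alpha)}$.

We prove Theorem 2.1 in two steps. Section 3 treats a known distribution of graphs, and Section 4 removes the dependence on that distribution. Section 5 proves Theorem 2.2.

## 3 Decoupling of Small Subgraphs by Sparse Observations

In this section $Y$ takes at most $2\Gamma$ values, $B$ is a random graph on $[N]$, and their joint law is arbitrary. Given $(Y,B)$, let $A$ be a $\rho$-thinning of $B$, and let $A'$ be a $b$-damaged version of $A$. Let $\tilde B$ be a $p$-thinning of $B$ made with fresh coins, and let $\sigma$ be an independent uniform injection.

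**Proposition 3.1.** There is a randomized function $v=v(A')\in[0,1]^{\mathcal P}$, depending on the joint law above, with the following property. Let $\hat G$ be the graph on $[n]$ that contains each pair $ij$ independently with probability $p\,v_{\sigma(i)\sigma(j)}$. Then
$$\mathrm{TV}\big((Y,\sigma,\tilde B[\sigma]),\,(Y,\sigma,\hat G)\big)\lesssim\delta .$$

The idea is as follows. Fix a pair $e$ among the $n$ chosen nodes. Every other pair among them touches one of the remaining $n-2$ nodes. The adjacencies of those nodes to the *entire* graph carry at most $nN$ bits, and they do not depend on the choice of $e$. The sparse graph makes about $Nd$ observations, so a typical observation gains only $O(n/d)$ information about these bits. By the symmetry of mutual information, the bits say equally little about $e$. Summing over $e$ gives $n^3/d$.

We first turn the sparse graph into a sequence of observations. Fix a large integer $J$, and set $\tau=J|\mathcal P|$ and $\theta=\rho/(2J)$. For $w\in[0,1]^{\mathcal P}$, let $Q_w$ be the law of $(e,o)$, where $e$ is uniform in $\mathcal P$ and $o\sim\mathrm{Ber}(\theta w_e)$. The map $w\mapsto Q_w$ is affine.

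**Lemma 3.1.** There is a random sequence $\omega=(\omega_1,\dots,\omega_\tau)$ such that
$$\mathrm{KL}\big(\mathrm{law}(\omega\mid Y,B)\,\|\,Q_B^{\otimes\tau}\big)\le K .$$
It is computed from $A'$ and fresh coins, except on an event that depends only on these coins and has probability tending to zero as $J\to\infty$.

*Proof.* Draw independent uniform pairs $e_1,\dots,e_\tau$, and let $n_e$ count the occurrences of $e$. By the law of large numbers, all $n_e$ are at most $2J$ with probability tending to one.

On this event, generate bits $o_t$ from an input graph, independently for each pair $e$. If $e$ is an edge, then with probability $(1-(1-\theta)^{n_e})/\rho\le1$ give its occurrences independent $\mathrm{Ber}(\theta)$ bits conditioned on not all being zero. In all other cases give them zeros. Off the event, draw $o_t\sim\mathrm{Ber}(\theta B_{e_t})$ independently. Put $\omega_t=(e_t,o_t)$.

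With input $A$, the law of the sequence given $(Y,B)$ is exactly $Q_B^{\otimes\tau}$. We define $\omega$ with input $A'$. By data processing, it remains to bound the relative entropy between the conditional laws of $A'$ and $A$. This is zero for $b=0$. For $b\ge1$ and $a\subseteq B$, summing over the possible sets of deleted edges gives
$$\frac{\mathbb P(A'=a\mid Y,B)}{\mathbb P(A=a\mid Y,B)}\le\sum_{j\le b}\binom{|\mathcal P|}{j}\Big(\frac\rho{1-\rho}\Big)^j\le\sum_{j\le b}\frac{(Nd)^j}{j!}\le x^{-b}e^{xNd}$$
for every $x\in(0,1]$. For $x=b/(b+Nd)$, the right side is at most $e^K$. ∎

Let $\mathcal F_t$ be generated by $\omega_1,\dots,\omega_t$, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and $(Y,B,\tilde B)$. Put $v^t=\mathbb E[B\mid\mathcal F_t]$.

**Lemma 3.2.** For $0\le t<\tau$, let $Z_t$ be finite-valued and $\mathcal G_t$-measurable. Put $u^t=\mathbb E[B\mid\mathcal F_t,Z_t]$ and $\mathcal I=\sum_{t<\tau} I(\omega_{t+1};Z_t\mid\mathcal F_t)$. Then
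$$\frac1\tau\sum_{t<\tau}\sum_{e\in\mathcal P}\mathbb E\Big(\sqrt{u^t_e}-\sqrt{v^t_e}\Big)^2\le\frac6\rho\,(2K+\mathcal I).$$

*Proof.* Let $k_t=\mathbb E\,\mathrm{KL}(\mathrm{law}(\omega_{t+1}\mid\mathcal G_t)\,\|\,Q_B)$. Given $(Y,B)$, the graph $\tilde B$ is independent of $\omega$. Hence Lemma 3.1 and the chain rule give $\sum_tk_t\le K$.

For every $\sigma$-field $\mathcal H\subseteq\mathcal G_t$, joint convexity of relative entropy yields
$$\mathbb E\,h^2\big(\mathrm{law}(\omega_{t+1}\mid\mathcal H),\,Q_{\mathbb E[B\mid\mathcal H]}\big)\le k_t .$$
Apply this to $\mathcal F_t$ and to $(\mathcal F_t,Z_t)$. The expected squared Hellinger distance between these two conditional laws of $\omega_{t+1}$ is at most $I(\omega_{t+1};Z_t\mid\mathcal F_t)$. The triangle inequality therefore gives
$$\mathbb E\,h^2(Q_{u^t},Q_{v^t})\le3\big(2k_t+I(\omega_{t+1};Z_t\mid\mathcal F_t)\big).$$
Keeping only the outcomes with $o=1$ shows that
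$$h^2(Q_u,Q_v)\ge\frac{\theta}{|\mathcal P|}\sum_e(\sqrt{u_e}-\sqrt{v_e})^2 .$$
Sum over $t$ and use $\tau\theta/|\mathcal P|=\rho/2$. ∎

For a set $S$ of $n-2$ nodes, let $\mathcal P_S$ be the set of pairs that meet $S$, so that $|\mathcal P_S|\le nN$. We use two choices of $Z_t$. The second is needed only for $p=1$, where a rare missing edge is conspicuous in the dense graph and hard to see in the sparse one.

**Lemma 3.3.**

(a) If $Z_t=(Y,\tilde B|_{\mathcal P_S})$ for all $t$, then $\mathcal I\le\log(2\Gamma)+pnN$.

(b) For an integer $j\ge0$, put
$$F_t=\{e\in\mathcal P_S:\ 1-v_e^{t'}\le2^{-j}\text{ for some }t'\le t\},\qquad Z_t=(Y,B|_{F_t}).$$
Then $\mathcal I\le\log(2\Gamma)+(j+1)2^{-j}nN$.

*Proof.* (a) By the chain rule and data processing, $\mathcal I=I(\omega;Z_0)\le I(Y,B;Z_0)$. Write $\tilde B|_{\mathcal P_S}=B\cap M$, where $M$ is an independent random subset of $\mathcal P_S$ of density $p$. Then
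$$I(Y,B;Z_0)\le H(Y,B|_M\mid M)\le\log(2\Gamma)+pnN\log2 .$$

(b) The sets $F_t$ increase with $t$ and are $\mathcal F_t$-measurable. A $\mathrm{Ber}(r)$ variable has entropy at most $r(1+\log(1/r))$, which is increasing on $(0,1]$. So a pair that enters $F_t$ at time $t$ has entropy at most $\beta=(j+1)2^{-j}$ given $\mathcal F_t$. Hence $H(Z_0)\le\log(2\Gamma)+\beta|F_0|$, and
$$H(Z_{t+1}\mid\mathcal F_{t+1})\le H(Z_t\mid\mathcal F_{t+1})+\beta\,\mathbb E|F_{t+1}\setminus F_t| .$$
Insert these bounds into $\mathcal I=\sum_t\big(H(Z_t\mid\mathcal F_t)-H(Z_t\mid\mathcal F_{t+1})\big)$. The sum telescopes, and each pair enters at most once. ∎

*Proof of Proposition 3.1.* Draw $t$ independently and uniformly from $\{0,\dots,\tau-1\}$, and put $v=v^t$. This is a randomized function of $A'$ outside the exceptional event of Lemma 3.1. Outputting $v=0$ on that event changes the total variation by at most its probability. The estimates below do not depend on $J$, so we may make this probability smaller than $\delta$ and analyze $v^t$ itself.

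*Step 1: averaging over the chosen nodes.* Let $U$ be the image of $\sigma$. Fix one of the choices in Lemma 3.3. For a pair $e\subseteq U$, let $u_e$ denote $u_e^t$ formed with $S=U\setminus e$.

Choosing $U$ and then a uniform pair inside it is the same as choosing $S$ uniformly and then a uniform pair outside it. Moreover, $\binom n2/\binom{N-n+2}2\le4n^2/N^2$. Lemma 3.2 thus gives
$$\mathbb E\sum_{e\subseteq U}(\sqrt{u_e}-\sqrt{v_e})^2\le\frac{24n^2}{Nd}\Big(2K+\max_S\mathcal I\Big).$$
Denote the left side by $\mathcal E$ for choice (a) and by $\mathcal E_j$ for choice (b). Then
$$\mathcal E\lesssim n^2\kappa+\frac{n^3p}d,\qquad\mathcal E_j\lesssim n^2\kappa+(j+1)2^{-j}\frac{n^3}d. \tag{1}$$

*Step 2: revealing the small graph.* Condition on $t$, $\sigma$, $Y$ and $\omega_1,\dots,\omega_t$. Reveal $\tilde B$ on the pairs of $U$ in increasing order of $r_e=1-v_e$, breaking ties by a fixed rule. Let $w_e$ be the conditional mean of $B_e$ just before $e$ is revealed. The next bit then has law $\mathrm{Ber}(pw_e)$. By Lemma A.1 in the Appendix and Jensen's inequality, the total variation in the proposition is at most $11\sqrt\eta$, where
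$$\eta=\mathbb E\sum_{e\subseteq U}h^2\big(\mathrm{Ber}(pw_e),\mathrm{Ber}(pv_e)\big).$$

Every pair revealed before $e$ meets $U\setminus e$. So $w_e$ is a conditional expectation of the variable $u_e$ of choice (a), with respect to information that determines $v_e$. Since $x\mapsto(\sqrt x-\sqrt{v_e})^2$ is convex,
$$\mathbb E\sum_{e\subseteq U}(\sqrt{w_e}-\sqrt{v_e})^2\le\mathcal E. \tag{2}$$

*Step 3: the case $p<1$.* For $w,v\in[0,1]$ we have $(w-v)^2\le4(\sqrt w-\sqrt v)^2$. Therefore
$$h^2(\mathrm{Ber}(pw),\mathrm{Ber}(pv))\le p(\sqrt w-\sqrt v)^2+\frac{p^2(w-v)^2}{4(1-p)}\le\frac p{1-p}(\sqrt w-\sqrt v)^2 .$$
Together with (1) and (2), this gives $\eta\lesssim\delta^2$.

*Step 4: the case $p=1$.* We may assume $\kappa\le1$, since otherwise $\delta\ge1$. In view of (2), it remains to bound the terms $(\sqrt{1-w_e}-\sqrt{r_e})^2$.

On the $\mathcal F_t$-measurable event $2^{-j-1}<r_e\le2^{-j}$, such a term is at most
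$$(w_e-v_e)^2/r_e\le2^{j+3}(\sqrt{w_e}-\sqrt{v_e})^2 .$$
On the same event, our ordering puts all earlier pairs in the set $F_t$ of choice (b). There $w_e$ is a conditional expectation of the variable $u_e$ of that choice. By convexity, these terms contribute at most $2^{j+3}\mathcal E_j$ to $\eta$.

On the event $r_e\le2^{-L}$, the term is at most $1-w_e+r_e$, whose mean given $\mathcal F_t$ is $2r_e$. Hence, for every integer $L\ge0$,
$$\eta\le\mathcal E+\sum_{j<L}2^{j+3}\mathcal E_j+n^22^{-L}\lesssim(L+1)^2\frac{n^3}d+2^Ln^2\kappa+2^{-L}n^2 .$$
The smallest $L$ with $2^{-L}\le\max(\sqrt\kappa,1/d)$ gives $\eta\lesssim\delta^2$. ∎

## 4 Risk Analysis on Mixtures of Graphons

We now pass from a known distribution to a worst-case graph. A *cost table* assigns a number $c(\sigma,g,y)\in[0,1]$ to each injection $\sigma$, each graph $g$ on $[n]$ and each $y\in[\Gamma]$.

**Proposition 4.1.** For every cost table $c$ there is a random map $\varphi$, with values in the graphs on $[n]$, such that
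$$\big|\mathbb E\,c(\sigma,\varphi(A',\sigma),y)-\mathbb E\,c(\sigma,\tilde B[\sigma],y)\big|\lesssim\delta \tag{3}$$
for every fixed graph $B$, every $y$, and every $b$-damaged version $A'$ of a $\rho$-thinning of $B$. The law of $\varphi$ can be chosen as a measurable function of $c$.

*Proof.* Consider the following finite zero-sum game. The first player picks a deterministic map $\varphi$. The second picks a sign $s$, a label $y$, a graph $B$ and a deterministic deletion rule. The first player pays $s$ times the difference in (3).

Any mixed strategy of the second player defines a joint law as in Section 3, with $Y=(s,y)$. Proposition 3.1 supplies a randomized reply with expected payment $O(\delta)$. By the minimax theorem, one mixed strategy of the first player pays $O(\delta)$ against every pure strategy. Taking both signs proves (3) for deterministic deletion rules, and every random rule is a mixture of these.

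For measurability, round the entries of $c$ down to multiples of $\delta$, and fix one strategy for each of the finitely many rounded tables. This adds $O(\delta)$ to the error. ∎

*Proof of Theorem 2.1.* On input $(A',\mathbf f)$, form the table
$$c(\sigma,g,y)=\mathcal L\big(\Theta(g,\mathbf f\circ\sigma),y\big)$$
and output $(\varphi(A',\sigma),\mathbf f\circ\sigma)$. This densifier does not depend on the mixture.

Now take any mixture, and let $(B,\mathbf f)$ be an $(N,1)$-sample with label $Y$. A $\rho$-thinning of $B$ gives an $(N,\rho)$-sample. The pair $(\tilde B[\sigma],\mathbf f\circ\sigma)$ is an $(n,p)$-sample with the same label. Apply (3) conditionally on $(Y,B,\mathbf f)$ and average. ∎

The same argument covers training. A *learning rule* maps $m$ labelled graph-signals and one test graph-signal to a prediction.

**Corollary 4.1.** Let $b=0$. For every learning rule on independent $(n,p)$-samples, there is a learning rule on independent $(N,\rho)$-samples whose expected test loss differs by $O((m+1)\delta)$ on every mixture.

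*Proof.* Replace the $m+1$ inputs one at a time. At each step, fix the other inputs, the training labels and the coins of the earlier steps. The loss is then a function of the current input and the test label, so it defines a cost table as above. Since (3) holds for every $B$ and $y$, the step changes the expected loss by $O(\delta)$. ∎

## 5 Lower Bounds

### 5.1 The Templates

The plane $\mathbb F_q^2$ has $q^2+q$ lines and $q+1$ directions. Split the directions into two equal halves $\Lambda_0$ and $\Lambda_1$. A latent point $x=(z,k,s,T)$ has four independent uniform components:

- a position $z\in\mathbb F_q^2$;
- a color $k\in\{0,1,2\}$;
- a sign $s\in\{\pm1\}$;
- a table $T$ with one sign $T(\nu)$ for each direction $\nu$.

The signal $f(x)\in[0,1]$ encodes $(z,k)$ injectively. The label $y\in\{\pm1\}$ is uniform. Put $W_y(x,x')=1$ if $z=z'$. Otherwise let $\nu$ be the direction of $z-z'$, and put
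$$W_y(x,x')=\tfrac12\big(1+T(\nu)\,T'(\nu)\,\xi_y(x,x')\big).$$

In the **first mixture**, $\xi_y=y$.

In the **second mixture**, $\xi_y=1$ unless the two colors are $0$ and $1$. In that case $\xi_y=s\,y^r$, where $s$ is the sign of the point of color $0$ and $\nu\in\Lambda_r$.

The latent space is finite. With the discrete metric, both templates are $1$-Lipschitz, equal one on the diagonal and have degree at least $1/2$. So they are admissible.

Write the sparse sample as $A=B\cap M$. Here $B_{ij}=W_y(X_i,X_j)$, and the *mask* $M$ is an independent Erdős–Rényi graph of density $\rho$. For a line $\ell$, let $M_\ell$ consist of the pairs of $M$ whose endpoints have distinct positions on $\ell$. A cycle in some $M_\ell$ is called *flat*. With $\lambda=d/q\le1/2$, the expected number of flat cycles of length $j$ is at most
$$(q^2+q)\,\frac{N^j}{2j}\,q^{-j}\rho^j\le\frac{q^2\lambda^j}j. \tag{4}$$

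**Lemma 5.1.** Fix any mask, and fix the label, positions, colors and signs. The values of $B$ on the bridges of the graphs $M_\ell$ are independent fair bits. They are also independent of the values on all other pairs of $M$.

*Proof.* Take a bridge of $M_\ell$, and let $\nu$ be the direction of $\ell$. Flip $T(\nu)$ at all nodes on one side of the bridge, within its component. This preserves the law of the tables. A node on $\ell$ uses $T(\nu)$ only for pairs on $\ell$, so the flip changes $B$ on the bridge and on no other pair of $M$. The joint law is therefore invariant under flipping any single bridge. ∎

In the small graph, call a triangle *flat* if its three positions are distinct and collinear. The table entries cancel around such a triangle. Hence its three edges can all be present only if the product of the three factors $\xi_y$ equals $1$.

### 5.2 Proof of Theorem 2.2

*First mixture, large graph.* By (4), the expected number of flat cycles is at most $d^3/q$. If there are at most $b$ of them, remove one pair of each from $M$ by a fixed rule, and delete these pairs from $A$ where present. Otherwise delete nothing.

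The first case depends only on the mask and the positions, and has probability at least $1-d^3/(q(b+1))$. In this case the remaining graphs $M_\ell$ are forests. By Lemma 5.1, the observation is then independent of $y$, so every classifier errs with conditional probability $1/2$.

*First mixture, small graph.* Predict $+1$ exactly when there is a flat triangle. For $y=-1$ there is none. For $y=1$, let $X$ count them. A given triple of nodes is a flat triangle with probability
$$(1-q^{-2})\,\frac{q-2}{q^2}\cdot\frac{p^3}4\gtrsim\frac1q ,$$
and this probability is unchanged by conditioning on one of its latent points. So triples that share at most one node give independent events.

Given a flat triangle, each of the at most $3n$ triples sharing two nodes with it is a flat triangle with probability at most $1/q$. Since $3n\le q$, we get $\mathbb EX^2\le(\mathbb EX)^2+2\,\mathbb EX$. Thus
$$\mathbb P(X=0)\le1-\frac{(\mathbb EX)^2}{\mathbb EX^2}\le\frac2{2+\mathbb EX}\le\frac1{1+cn^3/q}.$$
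This proves Item 1.

*Second mixture, large graph.* Condition on the mask, positions and colors. Suppose that no node lies on flat cycles in two different lines. Substitute $ys$ for $s$ at every node that lies on a flat cycle with direction in $\Lambda_1$. This preserves the law of the signs and removes $y$ from every pair on a flat cycle. The other pairs of $M$ are bridges or join equal positions. By Lemma 5.1, the observation is independent of $y$.

It remains to bound the probability that flat cycles $C$ and $C'$ in different lines $\ell$ and $\ell'$ share a node. All shared nodes sit at the point $\ell\cap\ell'$. Follow $C'$ from a shared node until it first returns to $C$. This gives a path with $l\ge1$ interior nodes, all on $\ell'$ and outside $C$. Let $j$ be the length of $C$. There are two cases.

- The path returns to its start, so $l\ge2$. There are $j$ choices of the start and $q$ choices of $\ell'$. The count in (4) is multiplied by at most $jq\sum_{l\ge2}(N/q)^l\rho^{l+1}\le2jq\rho\lambda^2$.
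- The path ends at another node of $C$. Its two ends must have the same position, which costs a further factor $1/q$ in (4). The multiplier is at most $j^2q^{-1}\cdot q\sum_{l\ge1}\rho\lambda^l\le2j^2\rho\lambda$.

Since $q\lambda=d\ge1$, the probability in question is at most
$$\sum_{j\ge3}\frac{q^2\lambda^j}j\cdot4j^2q\rho\lambda^2\le32\rho q^3\lambda^5=\frac{32\rho d^5}{q^2}.$$
This gives the bound on $R^*_{\rm large}$.

*Second mixture, small graph.* Say that a flat triangle has *type $r$* if its colors are $0,1,2$ and its direction lies in $\Lambda_r$. Such a triangle forces $s\,y^r=1$ at its node of color $0$. Predict $+1$ exactly when some node of color $0$ lies in triangles of both types. This never happens for $y=-1$.

Let $y=1$. Take disjoint node sets $V,V_0,V_1$ of size $n_0=\lfloor n/3\rfloor$. Call $i\in V$ *active* if it has color $0$ and sign $1$, which has probability $1/6$. For active $i$, let $Z_i^r$ count the triangles of type $r$ formed by $i$ and two nodes of $V_r$. For the other $i$, put $Z_i^r=0$. Set $X=\sum_{i\in V}Z_i^0Z_i^1$.

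Condition on the latent points in $V$. The families $(Z_i^0)_i$ and $(Z_i^1)_i$ are then independent. Each active $i$ has the same conditional mean
$$\gamma=\mathbb EZ_i^r=\frac{n_0(n_0-1)}9\cdot\frac{q^2-1}{2q^2}\cdot\frac{q-2}{q^2}\cdot\frac{p^3}4\asymp\frac{n^2}q\le1 .$$
For active $i,i'$, split $\mathbb EZ_i^rZ_{i'}^r$ according to the number of nodes of $V_r$ that the two triangles share.

- Sharing no node contributes at most $\gamma^2$.
- Sharing one node contributes $O(n^3/q^2)=O(\gamma^2/n)$, because each of the two other nodes must lie on a prescribed line.
- Sharing two nodes contributes at most $\gamma$. If $i$ and $i'$ have distinct positions, it contributes only $O(n^2/q^2)$, because both nodes must lie on the line through these positions.

So $\mathbb EZ_i^rZ_{i'}^r$ is always $O(\gamma)$, and it is at most $\gamma^2(1+O(1/n))$ for distinct positions. Two different nodes share a position with probability $q^{-2}$. Removing the conditioning gives $\mathbb EX=n_0\gamma^2/6$ and
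$$\mathbb EX^2\le(\mathbb EX)^2\big(1+O(1/n)\big)+O\big((n_0+n_0^2q^{-2})\gamma^2\big).$$
By Chebyshev's inequality and $q\ge n^2$,
$$\mathbb P(X=0)\lesssim\frac1n+\frac1{n\gamma^2}\lesssim\frac{q^2}{n^5}.$$
This proves Item 2.

*Realization by an MPNN.* Let $\Phi$ be the one-hot encoding of the pair of features, and let $\Psi$ return its second argument. Except with probability at most $n^2/q^2$, all positions are distinct. The support of the pooled vector then lists the edges, together with the features of their endpoints. Let $\Upsilon$ apply the relevant decision rule to this list. All three functions are prescribed on finite sets, so they have Lipschitz extensions. The width and Lipschitz constants of this network depend on $n$ and $q$. ∎

### 5.3 Two Remarks

**Remark 5.1 (many classes, no deletions).** The exponent $3$ in Theorem 2.1 is optimal even for $b=0$ if many classes are allowed. Let $p=1$, $d=o(n^3)$ and $N\ge n^{10}$. Choose a prime $q=o(n^3)$ with $\max(d,n^2)=o(q)$. Let the label consist of an independent uniform sign $y_\ell$ for each line, and use $\xi=y_\ell$ on $\ell$. Then $\log\Gamma=O(q^2)$, so $n^2\sqrt\kappa\to0$.

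The predictor takes the first triple with distinct collinear positions and reads the sign of its line $\ell$ from the parity of its edges. It is penalized only for a wrong sign, so $R_{\rm small}=0$. By the second moment bound for the first mixture, the nodes chosen by a densifier contain such a triple with probability tending to one. Given their positions, $M_\ell$ contains a cycle with probability at most $\sum_{j\ge3}(\rho n+d/q)^j\to0$. If it contains none, Lemma 5.1 shows that the input is independent of $y_\ell$. Thus every densifier gives risk $1/2-o(1)$.

**Remark 5.2 (directed graphs).** It matters that the graphs are undirected. If the entries $a_{ij}$ and $a_{ji}$ are drawn independently, then for $\alpha>1/2$ no degree suffices.

To see this, let $x=(z,s)$ be uniform in $[N^3]\times\{\pm1\}$, and let $\zeta$ be a uniformly random symmetric sign matrix. Put $W=\frac12+\frac12\zeta(z,z')\mathbf 1\{ss'=y\}$. In a dense sample, the pairs joined in exactly one direction form a bipartite graph for $y=1$. For $y=-1$ they contain a triangle with probability tending to one.

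In the sparse sample, with probability tending to one, all $z_i$ are distinct and the pairs with both directions in the mask form a forest, because $N\rho^2\to0$. On a forest the products $ss'y$ are independent and uniform. All other entries in the mask show independent fair bits. So the observation is then independent of $y$.

## 6 Conclusion

We compared the information in small dense and large sparse samples from a mixture of graphons. A degree of order $n^3$, up to a logarithmic factor when $p=1$, lets the sparse graph reproduce the risk of any predictor on $n$ nodes, uniformly over all mixtures. The exponent is optimal once a few edges may be deleted.

The results have three limitations. For two classes without deletions, we only show that the optimal exponent lies between $5/2$ and $3$ for $\alpha\ge3/4$, and our lower bound is weaker for smaller $\alpha$. We do not know whether the factor $\log^2 d$ is needed for $p=1$. Finally, the densifier comes from a minimax argument, and we give no efficient way to compute it. It would be interesting to know which degree a polynomial-time densifier requires.

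## Appendix A. An Auxiliary Inequality

The following bound is of the type proved by Kabanov et al. (1986). We include a short proof.

**Lemma A.1.** Let $P$ be the law of finite-valued variables $X_1,\dots,X_k$, and let $Q=\bigotimes_iQ_i$. Let $P_i$ be the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$, and put $\eta=\mathbb E_P\sum_ih^2(P_i,Q_i)$. Then $\mathrm{TV}(P,Q)\le11\sqrt\eta$.

*Proof.* We may assume $\eta\le1$. Put $\xi_i=\sqrt{Q_i(X_i)/P_i(X_i)}-1$ and $R=\prod_i(1+\xi_i)$. Given the past, $\xi_i$ has mean $-h^2(P_i,Q_i)/2$ and second moment at most $h^2(P_i,Q_i)$. Orthogonality of martingale increments gives
$$\mathbb E\Big|\sum_i\xi_i\Big|\le\sqrt\eta+\frac\eta2,\qquad\mathbb E\sum_i\xi_i^2\le\eta .$$

Next, $(1-R)_+\le|\sum_i\xi_i|+4\sum_i\xi_i^2$. This is clear if $\sum_i\xi_i^2\ge1/4$. Otherwise every $|\xi_i|$ is below $1/2$, and the claim follows from $1-R\le-\log R$ and $\log(1+\xi_i)\ge\xi_i-\xi_i^2$. Hence
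$$\mathrm{TV}(P,Q)=\mathbb E(1-R^2)_+\le2\,\mathbb E(1-R)_+\le2\sqrt\eta+9\eta\le11\sqrt\eta .\qquad∎$$
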